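\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Zbf}{\mathbf{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\MEMR}{\mathrm{MEMR}_{\log}}
\newcommand{\UB}{\mathrm{MEMR}^{\mathrm{UB}}_{\log}}

\title{A Single-Level Proof of the Bound on Epistemic Uncertainty\\ in Bayesian Meta-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian meta-learning, the epistemic uncertainty of an optimal predictor is measured by the minimum excess meta-risk (MEMR). For the log-loss, Jose, Park and Simeone bounded the MEMR by a hyperparameter term plus a model parameter term. Their proof follows the two levels of the model, with one monotonicity argument over samples and another over tasks. This paper shows that the argument over tasks can be removed. When the two terms are added, the hyperparameter cancels, and what remains is the average excess loss of predicting one test sample from parts of the training data. Both inequalities of the theorem then follow from the one-line fact that discarding data cannot help. The proof needs no assumption beyond those that define the MEMR, allows infinite mutual informations, and gives the exact slack of the bound.
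\end{abstract}

\section{Introduction}

\textbf{Epistemic uncertainty in Bayesian meta-learning.}
Consider a family of tasks whose model parameters share a random \textbf{hyperparameter} $U$. A meta-learner observes data $\Zbf_{1:N}$ from $N$ tasks, with $m$ samples each, and a set $\Zbf$ of $m$ samples from a new task with parameter $W$. It must then predict the label of a further sample $Z=(X,Y)$ of that task. The smallest expected loss it can achieve, less that of a genie who knows $(W,U)$, is the \textbf{minimum excess meta-risk (MEMR)}. The main theorem of Jose, Park and Simeone \cite[Thm.~4.2]{jps} is the pair of log-loss bounds
\begin{equation}\label{eq:intro}
\MEMR\le\frac{I(W,U;\Zbf|\Zbf_{1:N})}{m}
\le\frac{I(U;\Zbf_{1:N})}{Nm}+\frac{I(W;\Zbf|U)}{m}.
\end{equation}

\textbf{Cancellation of the hyperparameter.}
The last expression has one mutual information (MI) term for each level of the model, which suggests a proof in two stages. To see why one stage is enough, suppose for this paragraph that all entropies are finite, and let $h=H(Z|W)$. Then
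\begin{align*}
I(U;\Zbf_{1:N})+N I(W;\Zbf|U)
&=\bigl[H(\Zbf_{1:N})-NH(\Zbf|U)\bigr]+N\bigl[H(\Zbf|U)-mh\bigr]\\
&=H(\Zbf_{1:N})-Nmh.
\end{align*}
Similarly, the middle term of \eqref{eq:intro} is $H(\Zbf|\Zbf_{1:N})/m-h$, and the MEMR is at most $H(Z|\Zbf,\Zbf_{1:N})-h$. So \eqref{eq:intro} follows from
\begin{equation}\label{eq:entropy}
H(Z|\Zbf,\Zbf_{1:N})\le\frac{H(\Zbf|\Zbf_{1:N})}{m}\le\frac{H(\Zbf_{1:N})}{Nm},
\end{equation}
in which no latent variable appears. By the chain rule and symmetry, these three quantities are averages of the entropy of the single sample $Z$ given successively less data. Thus \eqref{eq:entropy} says only that conditioning reduces entropy.

\textbf{Contributions.}
\begin{enumerate}
\item We prove both inequalities in \eqref{eq:intro} by this single-level argument. Entropy is replaced by the information about all latent variables together, so that no finiteness condition is needed.
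\item From the same proof, we read off an exact expression for the slack of the bound.
\end{enumerate}

\section{Related Work}

\textbf{Excess risk in Bayesian learning.}
For a single task, Xu and Raginsky \cite[Thm.~2, Cor.~1]{xr} bound the minimum excess log-loss by $I(W;\Zbf)/m$. They expand the MI by the chain rule and show that the terms decrease. This device, familiar from the entropy rate of a stationary process \cite[Sec.~4.2]{ct}, also underlies our proof. The form of monotonicity that we use is the diminishing information gain of conditionally independent observations \cite{kg}. We prove it where it is needed.

\textbf{Bounds on the MEMR.}
The proof in \cite[App.~C]{jps} carries out the argument of \cite{xr} twice. It first shows that successive samples bring decreasing information about $W$. It then splits off a term involving $U$, and shows that successive data sets bring decreasing information about $U$. Both stages manipulate differences of entropies. For inputs independent of the model parameter, Futami and Iwata \cite[Sec.~5]{fi} refine the bound into an identity. It retains the two levels, with two correction sums over samples and two over tasks. These are the only derivations of the MEMR bound that we know of. The proof below has one monotonicity step, for one fixed test sample, and uses no inequality for the information about $U$.

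\textbf{Cumulative loss in hierarchical models.}
The information-theoretic study of accumulated log-loss over many tasks goes back to Baxter \cite{baxter}. Closest to our approach, Jeon, Lee, Lei and Van Roy \cite[Thm.~4.2]{jllv} show for discrete sequences that the last expression in \eqref{eq:intro} equals the average excess loss of sequentially predicting the meta-training data, and they apply this to in-context learning on a new sequence. That interpretation is theirs, and we rederive it in the form needed here. Our addition is to move every one of these predictions to the same test sample, where a single comparison gives both inequalities in \eqref{eq:intro}.

\section{Problem Setting}

This section recalls the model of \cite{jps} and lists the elementary facts used in the proofs. All random variables take values in standard Borel spaces.

\subsection{Bayesian Meta-Learning}

Fix integers $N\ge0$ and $m\ge1$. Draw $U\sim P_U$ and, given $U$, draw model parameters $W_1,\dots,W_{N+1}$ i.i.d.\ from $P_{W|U}$. Collect all the \textbf{latent variables} in
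\[
\Theta=(U,W_1,\dots,W_{N+1}).
\]
Each task $i$ has a training set $\Zbf_i=(Z^i_1,\dots,Z^i_m)$, and task $N+1$ also has a \textbf{test sample} $Z=(X,Y)$. Given $\Theta$, all these samples are independent, and those of task $i$ have distribution $P_{Z|W=W_i}$. The distribution of the input may depend on the model parameter.

The first $N$ tasks are the \textbf{meta-training tasks}. Task $N+1$ is the \textbf{meta-test task}, for which we abbreviate $W=W_{N+1}$ and $\Zbf=\Zbf_{N+1}$. The full training data is denoted by $S=(\Zbf_{1:N},\Zbf)$. An index range $1{:}0$ is empty.

\begin{definition}[\cite{jps}]
The \textbf{minimum excess meta-risk} for the log-loss is
\begin{equation}\label{eq:def}
\MEMR=\min_q\Ebb[-\log q(Y|X,S)]-\min_q\Ebb[-\log q(Y|X,W,U)],
\end{equation}
where $q$ ranges over conditional densities with respect to a fixed $\sigma$-finite measure on the label space.
\end{definition}

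As this definition presupposes, $Y$ has a conditional density given $(X,W)$, and the two risks and their difference are well defined. True conditional densities of $Y$ are denoted by $p$.

\subsection{Information Measures}

The conditional MI
$I(A;B|C)=\Ebb[D_{\mathrm{KL}}(P_{A,B|C}\|P_{A|C}\otimes P_{B|C})]$
takes values in $[0,\infty]$, and it is zero when $A$ and $B$ are independent given $C$. We use two textbook identities, both valid with infinite values \cite{wyner,pw}. The \textbf{chain rule}, which applies to either argument, is
\[
I(A,A';B|C)=I(A;B|C)+I(A';B|A,C).
\]
\textbf{Additivity} states that $I(A_{1:n};B_{1:n}|C)=\sum_k I(A_k;B_k|C)$ if the pairs $(A_k,B_k)$ are independent given $C$.

\section{Single-Level Analysis of the MEMR}

In this section, we first express the three terms of \eqref{eq:intro} as information about the one variable $\Theta$. We then compare them and evaluate the slack. Complete proofs are given in the appendices.

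\subsection{Merging the Two Levels}

The cancellation described in the introduction takes the following general form.

\begin{proposition}\label{prop:merge}
The following identities hold in $[0,\infty]$:
\begin{align}
\MEMR&=I(\Theta;Y|X,S),\label{eq:id1}\\
I(W,U;\Zbf|\Zbf_{1:N})&=I(\Theta;\Zbf|\Zbf_{1:N}),\label{eq:id2}\\
I(U;\Zbf_{1:N})+N I(W;\Zbf|U)&=I(\Theta;\Zbf_{1:N})\qquad(N\ge1).\label{eq:id3}
\end{align}
\end{proposition}

Identity \eqref{eq:id1} is the characterization of the excess risk in \cite{xr,jps}, written with $\Theta$ in place of $W$, and \eqref{eq:id3} corresponds to the decomposition in \cite{jllv}. From here on, the hyperparameter has no separate role.

\subsection{Upper Bounds on the MEMR}

\begin{theorem}[{\cite[Thm.~4.2]{jps}}]\label{thm:main}
For all $m\ge1$ and $N\ge0$,
\begin{equation}\label{eq:first}
\MEMR\le\frac{I(W,U;\Zbf|\Zbf_{1:N})}{m}.
\end{equation}
If $N\ge1$, then also
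\begin{equation}\label{eq:second}
\frac{I(W,U;\Zbf|\Zbf_{1:N})}{m}
\le\frac{I(U;\Zbf_{1:N})}{Nm}+\frac{I(W;\Zbf|U)}{m}=:\UB.
\end{equation}
\end{theorem}

The proof considers a learner that keeps only $i-1$ meta-training tasks and $j-1$ samples of the meta-test task. Its data, and its epistemic uncertainty about the test sample, are
\begin{equation}\label{eq:table}
S_{i,j}=(\Zbf_{1:i-1},Z^{N+1}_{1:j-1}),\qquad
r_{i,j}=I(\Theta;Z|S_{i,j}),
\end{equation}
for $1\le i\le N+1$ and $1\le j\le m+1$. The table $(r_{i,j})$ is non-increasing in both indices, and the MEMR is at most its corner entry $r_{N+1,m+1}$. The bound \eqref{eq:first} is exactly the average of the other $m$ entries of the \textbf{last row}. The bound \eqref{eq:second} is exactly the average of the $N\times m$ \textbf{block} above those entries.

\subsection{Note on the Slack of the Bound}

Keeping the terms that the proof discards turns the bound into an identity.

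\begin{corollary}\label{cor:slack}
For $N,m\ge1$,
\[
\UB=\MEMR+I(\Theta;X|S)+\frac1{Nm}\sum_{i=1}^N\sum_{j=1}^m I(S;Z|S_{i,j}).
\]
\end{corollary}

The last term is the average information about the test sample that is lost by truncating $S$ to $S_{i,j}$. The term $I(\Theta;X|S)$ vanishes when the input distribution does not depend on the model parameter. In that case, one average accounts for the slack that \cite{fi} describes by four sums.

\section{Example}

We illustrate the table \eqref{eq:table} on a Gaussian location model without inputs. Let $P_U=\mathcal N(0,1)$, $P_{W|U}=\mathcal N(U,\sigma^2)$ and $P_{Z|W}=\mathcal N(W,1)$, and set $c=m/(1+m\sigma^2)$. Given $i-1$ meta-training sets, $W$ has variance $s_i=\sigma^2+1/(1+(i-1)c)$. Observing $j-1$ samples of the meta-test task lowers this to $s_i/(1+(j-1)s_i)$. Hence
\[
r_{i,j}=\frac12\log\frac{1+js_i}{1+(j-1)s_i},\qquad
\sum_{j=1}^m r_{i,j}=\frac12\log\frac{1+ic}{1+(i-1)c}+\frac12\log(1+m\sigma^2).
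\]
Here the MEMR equals $r_{N+1,m+1}$, and the block average is
\[
\frac1{Nm}\sum_{i=1}^N\sum_{j=1}^m r_{i,j}
=\frac{\log(1+Nc)}{2Nm}+\frac{\log(1+m\sigma^2)}{2m}.
\]
These two summands are $I(U;\Zbf_{1:N})/(Nm)$ and $I(W;\Zbf|U)/m$. Both levels of the bound thus arise from averaging one table.

\section{Conclusion}

Although the MEMR bound of \cite{jps} is stated in terms of two levels of uncertainty, it can be proved with a single monotonicity step, just like the single-task bound that it generalizes. Each of its two upper bounds is the average epistemic uncertainty of a learner that ignores part of its data. As in \cite{jps}, the analysis concerns exact inference in a well-specified model.

\appendix

\section{Proof of Proposition~\ref{prop:merge}}

By non-negativity of the KL divergence, the true conditional densities attain both minima in \eqref{eq:def}. Given $(X,W)$, the label $Y$ is independent of $(\Theta,S)$, so $p(Y|X,W,U)=p(Y|X,\Theta,S)$. This gives \eqref{eq:id1}:
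\[
\MEMR=\Ebb\left[\log\frac{p(Y|X,\Theta,S)}{p(Y|X,S)}\right]=I(\Theta;Y|X,S).
\]
Identity \eqref{eq:id2} is the chain rule, since $I(W_{1:N};\Zbf|W,U,\Zbf_{1:N})=0$. Finally, the pairs $(W_i,\Zbf_i)$ are i.i.d.\ given $U$, so the chain rule and additivity give \eqref{eq:id3}:
\[
I(\Theta;\Zbf_{1:N})=I(U;\Zbf_{1:N})+I(W_{1:N+1};\Zbf_{1:N}|U)
=I(U;\Zbf_{1:N})+N I(W;\Zbf|U).
\]
In applying additivity, $W_{N+1}$ is paired with a constant and contributes zero.\qed

\section{Proof of Theorem~\ref{thm:main}}

\textbf{The table is monotone.}
If $i\le k$ and $j\le l$, then $S_{i,j}$ is part of $S_{k,l}$, and
\begin{equation}\label{eq:mono}
r_{i,j}\stackrel{(a)}{=}I(\Theta,S_{k,l};Z|S_{i,j})
\stackrel{(b)}{=}I(S_{k,l};Z|S_{i,j})+r_{k,l}\ \ge\ r_{k,l}.
\end{equation}
Here $(a)$ holds because $Z$ is independent of the training data given $\Theta$, and $(b)$ is the chain rule. By \eqref{eq:id1} and the chain rule, we also have $\MEMR\le I(\Theta;Z|S)=r_{N+1,m+1}$. Therefore, for all $i$ and $j$,
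\begin{equation}\label{eq:entry}
\MEMR\le r_{N+1,j}\le r_{i,j}.
\end{equation}

\textbf{The bounds are its averages.}
Read the training samples one at a time, task by task. The sample $Z^i_j$ contributes the information
\[
I(\Theta;Z^i_j|\Zbf_{1:i-1},Z^i_{1:j-1})=r_{i,j}.
\]
Indeed, let $\Theta'$ be $\Theta$ with its entries $W_i$ and $W_{N+1}$ interchanged. Reordering entries does not change the MI, and $(\Theta',\Zbf_{1:i-1},Z^i_{1:j-1},Z^i_j)$ has the same law as $(\Theta,\Zbf_{1:i-1},Z^{N+1}_{1:j-1},Z)$. The chain rule therefore gives
\begin{equation}\label{eq:sums}
I(\Theta;\Zbf|\Zbf_{1:N})=\sum_{j=1}^m r_{N+1,j},\qquad
I(\Theta;\Zbf_{1:N})=\sum_{i=1}^N\sum_{j=1}^m r_{i,j}.
\end{equation}
Average \eqref{eq:entry} over $1\le j\le m$ and, if $N\ge1$, over $1\le i\le N$. By \eqref{eq:sums}, \eqref{eq:id2} and \eqref{eq:id3}, the two resulting inequalities are \eqref{eq:first} and \eqref{eq:second}.\qed

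\section{Proof of Corollary~\ref{cor:slack}}

Take $(k,l)=(N+1,m+1)$ in \eqref{eq:mono}, and split $Z=(X,Y)$ in $r_{N+1,m+1}$ by the chain rule. With \eqref{eq:id1}, this yields
\[
r_{i,j}=I(S;Z|S_{i,j})+I(\Theta;X|S)+\MEMR.
\]
By \eqref{eq:sums} and \eqref{eq:id3}, the average of the left side over $i\le N$ and $j\le m$ is $\UB$.\qed

\end{document}
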